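# Minimax Limits on Estimating Agent Production with Many Ordered Effort Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An employer who randomizes incentive contracts and observes only output would like to learn how output depends on effort. Kaynar and Siddiq (2023) study consistent estimation of this production function for a fixed number of effort levels. We determine how accurately it can be estimated when that number is unrestricted. We assume a fixed number $d$ of outcomes, known and equally spaced effort costs, and outcome distributions ordered by first-order stochastic dominance. Bonuses are drawn independently from a known density on a box, bounded above and away from zero, and each of the $m$ effort levels is chosen with probability at least $\kappa/m$. When $\kappa$ and the range of costs are sufficiently small constants, we prove that every estimator based on $n$ observations has worst-case error at least $n^{-2^{d-2}/(2^d-1)}$, up to logarithmic factors. We also give an estimator, not computationally efficient, that attains this rate up to logarithmic factors for every $m$. Accuracy $\varepsilon$ therefore takes roughly $\varepsilon^{-(4-2^{2-d})}$ observations, whereas order $\varepsilon^{-3}$ suffice if effort is observed. The lower bound uses production functions that oscillate in effort, with a phase that the data cannot reveal.

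## 1. Introduction

Online labor platforms make it easy to offer each worker a different incentive contract and record the resulting output. Effort remains hidden. To recover the worker's production function, an analyst must work out both which effort level each contract induces and which outcome distribution each effort level generates.

Kaynar and Siddiq (2023) pose this problem in a discrete version of the model of Grossman and Hart (1983). Their consistency results hold the number of actions fixed, and their finite-sample bound concerns a loss function rather than the estimation error. They suggest that continuous effort can be handled by fine discretization, but also caution that a large action space may demand much data. This leaves open whether the data requirement stays bounded as the effort grid is refined and, if so, how large it is.

We answer both questions using ingredients of their study: equally spaced costs, randomized bonuses, and the stochastic dominance constraint. We also require each action to receive at least a fixed fraction of an equal share of the contracts. With $d$ outcomes, the best estimation error that can be guaranteed for all numbers of actions is, up to logarithmic factors,
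$$n^{-\beta_d},\qquad \beta_d=\frac{2^{d-2}}{2^d-1}.$$
The exponents are $1/3,\,2/7,\,4/15,\dots$, and they decrease to $1/4$.

Our main contribution is the lower bound, which applies to every estimator. If actions were observed, error $n^{-1/3}$ would be attainable for every $d$. Hidden effort therefore has a polynomial statistical cost once there are three outcomes, the case in Kaynar and Siddiq's field experiment.

The difficulty does not come from the number of possible production functions. They are monotone curves, and about $1/\varepsilon$ bits describe one to accuracy $\varepsilon$. It comes from the agent's optimization: changing production by about $\varepsilon^2$ can move the agent's response by $\varepsilon$. We use many such small changes to conceal one large difference between two production functions.

The results have restrictions. Constants depend on $d$, and the logarithmic factors do not match. The lower bound is asymptotic, concerns the worst number of actions, and requires the cost range and the usage fraction to be sufficiently small constants. Contracts are not chosen adaptively.

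Section 2 states the model and the lower bound. Section 3 constructs the hard instances, Section 4 gives a matching estimator, and Section 5 concludes. The proofs follow in the electronic companion.

### 1.1. Related Literature

Apart from Kaynar and Siddiq (2023), the closest work is by Chen et al. (2024). They allow arbitrarily many actions and learn approximate outcome distributions on the way to a near-optimal contract. Their polynomial upper bound uses adaptive queries and assumes diminishing returns in addition to stochastic dominance. Zuo (2024) also uses chosen contracts to learn a continuous-action model. Zhu et al. (2023) bound the regret of online contract design, and Ai et al. (2026) determine its sharp exponent. Those lower bounds concern the principal's profit. We are not aware of an earlier minimax rate for the production function that is uniform in the number of actions.

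Our lower bound compares two priors through their moments, following Lepski et al. (1999) and Cai and Low (2011). Aronow and Lopatto (2026) give a recent regression lower bound built from local moment comparisons. Two further ideas come from elsewhere. Random noise can hide the position of a quantization grid, which is known as dithering (Gray and Stockham 1993). Weak observations can be compared with rare strong ones and then analyzed by percolation (Polyanskiy and Wu 2020). Here the agent's best response acts as the quantizer.

The upper bound uses a polytope approximation lemma in the tradition of Dudley (1974), which we prove in the form needed. The proof uses the parametrization of Minty (1962), also used by Ai et al. (2026), a trade-off between primal and dual volumes as in Arya et al. (2012), and vertex deletion as in Reisner et al. (2001).

### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the entrywise $\ell_1$-norm, $B(y,R)$ for a closed ball, and $e_1$ for the first coordinate vector. The constant $C$ may change between occurrences and never depends on $n$ or $m$. We write $s\lesssim t$ for $s\le Ct$, and $s\asymp t$ if also $t\lesssim s$. Total variation distance is denoted by TV.

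## 2. Estimation Problem

This section describes the model (Section 2.1) and states the main result (Section 2.2).

### 2.1. Agent Model and Contract Data

The actions are $A=\{0,\dots,m-1\}$, with known costs $c_a=\gamma a/m$ for a fixed $\gamma>0$. The outcomes are $J=\{1,\dots,d\}$, where $d\ge2$, and we put $k=d-1$. Action $a$ produces outcome $j$ with unknown probability $\pi_{aj}$.

A contract pays $r_j$ for outcome $j$, and the agent maximizes expected payment less cost. Only the bonuses $x_j=r_{j+1}-r_j$ affect this choice. Define the tail probabilities $p_{aj}=\sum_{j'>j}\pi_{aj'}$ for $j\le k$. The agent's utility net of $r_1$ is
$$U(x)=\max_{a\in A}\{p_a\cdot x-c_a\}.$$
Let $a(x)$ be the smallest maximizer. Then $\nabla U(x)=p_{a(x)}$ almost everywhere.

**Assumption 1 (Data).** *The observations $(x^i,\xi^i)$, $i\le n$, are independent. Each $x^i$ has a known density $f$ on $X=[\underline x,\bar x]^k$, where $0<\underline x<\bar x$, and $f$ is bounded above and away from zero. Given $x^i$, the outcome $\xi^i$ has distribution $\pi_{a(x^i)}$.*

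**Assumption 2 (Ordering and Usage).** *(i) $p_0\le p_1\le\dots\le p_{m-1}$ coordinatewise. (ii) $\Pr(a(x)=a)\ge\kappa/m$ for every $a\in A$, where $\kappa>0$ is fixed.*

Part (i) is constraint (7) of Kaynar and Siddiq (2023). It implies that $a(x)$ is nondecreasing in every bonus, because $(p_a-p_{a'})\cdot x$ is nondecreasing when $a>a'$. Part (ii) quantifies their requirement that every action be chosen with positive probability. Up to rounding, the contracts in their experiment are uniform on $X=[0.1,1]^2$.

We do not impose their identifiability condition, which is tied to their loss function. Theorem 2 below shows that Assumptions 1 and 2 already identify $\pi$.

### 2.2. Minimax Lower Bound

Let $\Pi_m$ be the set of stochastic matrices that satisfy Assumption 2. The minimax risk is
$$\mathcal R_n(m)=\inf_{\hat\pi}\ \sup_{\pi\in\Pi_m}\ \mathbb E\,\frac1m\|\hat\pi-\pi\|_1,$$
taken to be zero if $\Pi_m$ is empty. The estimator may use $m$, $\gamma$, $\kappa$, and $f$.

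**Theorem 1.** *Let Assumption 1 hold. There are $\gamma_0,\kappa_0,C>0$, depending only on $d$, $X$, and $f$, with the following property. For fixed $\gamma\le\gamma_0$ and $\kappa\le\kappa_0$, and every sufficiently large $n$, there is an $m\le\sqrt n$ such that*
$$\mathcal R_n(m)\ge n^{-\beta_d}(\log n)^{-C}.$$

The bound is not caused by rarely used actions or unknown costs. In the hard instances all costs are known, and every action is taken at least $\kappa\sqrt n$ times in expectation.

## 3. Hard Instances

We now take $d\ge3$. The case $d=2$ needs only a two-point argument, given in Section EC.1.3.

### 3.1. Construction

In suitable coordinates, actions are points and the agent picks approximately the point nearest to the contract. We arrange the points along an oscillating path that fills a long box. The two hypotheses $u\in\{0,1\}$ differ by half a period of the oscillation.

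**Scales.** Let $N$ be a large even integer. Put
$$N_j=N^{2^{k-j}},\qquad P_j=N_jN_{j+1}\cdots N_k=N_j^2/N,\qquad P_{k+1}=1,$$
$$P=P_2=N_1/N,\qquad m=N_1P+P/2,\qquad \ell=\log N,\qquad L=\ell^{k+5}.$$

**Contracts.** Let $\sigma(x)=x_1+(x_2+\dots+x_k)/(2k)$. For a small constant $b>0$, represent $x$ by
$$y=Tx=(N_1\sigma(x),\,bN_2x_2,\dots,bN_kx_k).$$
Let $[\sigma_0,\sigma_1]$ be the middle third of $[\underline x+\frac{k-1}{2k}\bar x,\ \bar x+\frac{k-1}{2k}\underline x]$, and define
$$Z=\prod_{j=2}^k[bN_j\underline x,bN_j\bar x],\qquad \Omega=[N_1\sigma_0,N_1\sigma_1]\times Z.$$
The set $T(X)\subset\mathbb R\times Z$ contains $\Omega+te_1$ whenever $|t|\le N_1(\sigma_1-\sigma_0)$. We call $N_1\sigma_0$ and $N_1\sigma_1$ the *ends* of $\Omega$.

**Sites.** Let $\Delta(t)=2\operatorname{dist}(t,\mathbb Z)$ be a triangle wave. For a *site* $i\in\mathbb Z$ and $2\le j\le k$, put
$$\chi(i)=\sum_{j=2}^k2^{j-2}\,\mathbb I\{(i/P_j\bmod 1)\ge1/2\},$$
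$$\tau_j(i)=\Delta(i/P_j)+\mathbb I\{j=k\}\,2^{1-k}\chi(i)/N,$$
$$z_j(i)=bN_j\underline x+L+\big(bN_j(\bar x-\underline x)-2L\big)\tau_j(i).$$
The offset $\chi$ keeps the rising and falling parts of the waves apart. The vector $z(i)=(z_2(i),\dots,z_k(i))$ has period $P$. *Layer* $s$ consists of the sites $sP,\dots,sP+P-1$.

**Two labelings.** List the sites of layers $0,\dots,N_1-1$ in order, writing the first site twice in each of the following $P/2$ layers:

- layers $P,\dots,3P/2-1$ under hypothesis $1$;
- layers $N_1-3P/2,\dots,N_1-P-1$ under hypothesis $0$.

Both lists have $m$ entries. Let $\iota_u(a)$ be entry $a$ of list $u$, counting from zero. Two actions with the same site are *twins*. The lists agree on the first and last $P$ layers. For all but $O(P^2)=o(m)$ actions,
$$\iota_0(a)=a,\qquad \iota_1(a)=a-P/2. \tag{1}$$
With $h=(\sigma_1^2-\sigma_0^2)/2$, define reference points
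$$\bar q_a=\Gamma\big(a/P,\,z(\iota_u(a))\big),\qquad \Gamma(t,z)=\Big(\sqrt{N_1^2\sigma_0^2+2hN_1t-|z|^2},\ z\Big).$$

**Random perturbation.** Fix a smooth, even, nonnegative function $K\ne0$ supported in the unit ball. Let $W$ be Gaussian white noise on $\mathbb R^k$, and put
$$\psi(q)=\frac{L^{2-k/2}}{\ell}\int_{\mathcal S}K\Big(\frac{q-v}{L}\Big)W(dv),$$
where $\mathcal S=\{v:N_1\sigma_0+\sqrt P\le v_1\le N_1\sigma_1-\sqrt P\}$. Let $\psi_a$ be $\psi(\bar q_a)$ clipped to $[-L^2,L^2]$. Obtain $q_a$ from $\bar q_a$ by replacing its first coordinate with $\sqrt{\bar q_{a1}^2+2\psi_a}$.

Let $p^*$ be the tail vector of the uniform distribution on $J$. The random matrix $\pi^{(u)}$ has tail vectors
$$p_a=p^*+\delta\,T^\top q_a,\qquad \delta=\frac{\gamma P}{hN_1m}\asymp\frac{\gamma}{N_1^2}. \tag{2}$$
We have $c_a=\delta(|\bar q_a|^2-N_1^2\sigma_0^2)/2$ and $|\bar q_a|^2=|q_a|^2-2\psi_a$. An agent facing $y=Tx$ therefore maximizes
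$$F_a(y)=\psi_a-\tfrac12|q_a-y|^2. \tag{3}$$

### 3.2. Separation and Indistinguishability

**Proposition 1.** *There are $b,\gamma_0,\kappa_0>0$, depending only on $d$, $X$, and $f$, such that the following hold for $\gamma\le\gamma_0$, $\kappa\le\kappa_0$, and large $N$.*

*(i) Every realization of $\pi^{(u)}$ is a stochastic matrix satisfying Assumption 2(i).*

*(ii) $\pi^{(u)}\in\Pi_m$ with probability $1-o(1)$.*

*(iii) Any realization of $\pi^{(0)}$ and any realization of $\pi^{(1)}$ satisfy $\frac1m\|\pi^{(0)}-\pi^{(1)}\|_1\gtrsim\gamma/N_1$.*

**Proposition 2.** *In the setting of Proposition 1, let $N$ be the smallest even integer with $N^{2^d-1}\ge n(\log n)^{C_0}$, where $C_0$ is a sufficiently large constant. Then the total variation distance between the laws of the data under the two hypotheses tends to zero as $n\to\infty$.*

These statements explain the exponent. Stochastic dominance limits how fast the path can move sideways, which leads to the repeated square roots $N_{j+1}=\sqrt{N_j}$. Nearby points have outcome distributions about $1/N_1$ apart, and each is sampled about $n/m$ times. They cannot be resolved when $n\ll mN_1^2\asymp N^{2^d-1}$, and at that threshold $1/N_1\asymp n^{-\beta_d}$.

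The substance of Proposition 2 is that pooling all $m$ actions still fails to reveal the phase. The perturbation $\psi$ makes every local moment of the agent's response almost independent of it. The twins let the phase drift unnoticed between the middle of the box and its ends, where the hypotheses agree.

## 4. A Matching Estimator

### 4.1. Algorithm and Error Bound

Let $Y^i=(\mathbb I\{\xi^i>j\})_{j\le k}$, so that $\mathbb E[Y^i\mid x^i]=\nabla U(x^i)$. The estimator first fits this regression function. A good fit can still attach distributions to the wrong costs, because a common shift of costs does not affect behavior. We correct the shift by estimating the mean utility $\mu=\mathbb E\,U(x)$.

**Algorithm 1 (Fit and Relabel).**

1. Set $\varepsilon=(\log n/n)^{2\beta_d}$. Over the finite set $\mathcal N_\varepsilon\subset\Pi_m$ of Lemma EC.5, find the model $\pi'$ whose utility $U'$ minimizes $\sum_i|Y^i-\nabla U'(x^i)|^2$.
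2. Compute $\mu'=\int U'f$ and the estimate $\hat\mu$ of Lemma EC.6.
3. Let $\pi'(\cdot)$ interpolate the points $(c_a,\pi'_a)$ linearly, with constant extension beyond them. Output $\hat\pi_a=\pi'(c_a+\hat\mu-\mu')$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with any fixed $\gamma,\kappa>0$. For all $m$ and all $n\ge2$, Algorithm 1 satisfies*
$$\mathbb E\,\frac1m\|\hat\pi-\pi\|_1\le C\Big(\frac{\log n}{n}\Big)^{\beta_d},$$
*where $C$ depends only on $d,X,f,\gamma$, and $\kappa$.*

### 4.2. The Cost of Hidden Effort

**Proposition 3.** *Under Assumptions 1 and 2, if the actions $a(x^i)$ are also observed, some estimator has risk at most $Cn^{-1/3}$ for every $m$.*

For $\gamma\le\gamma_0$ and $\kappa\le\kappa_0$, we can now compare the sample sizes that guarantee error $\varepsilon$ for all $m$.

**Table 1.** Sample Size for Error $\varepsilon$, up to Logarithmic Factors

| Outcomes | Hidden effort (necessary and sufficient) | Observed effort (sufficient) |
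|---|---|---|
| $2$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| $3$ | $\varepsilon^{-7/2}$ | $\varepsilon^{-3}$ |
| $4$ | $\varepsilon^{-15/4}$ | $\varepsilon^{-3}$ |
| $d$ | $\varepsilon^{-(4-2^{2-d})}$ | $\varepsilon^{-3}$ |

The same exponent governs prediction of the outcome distribution under a new contract.

**Corollary 1.** *Let $d\ge3$, and let the conditions of Theorem 1 hold. Consider predicting $\pi_{a(x)}$ over $\Pi_m$, in $\ell_1$ error averaged over $x\sim f$. The supremum over $m$ of the minimax risk is $n^{-\beta_d}$, up to logarithmic factors.*

## 5. Conclusion

With ordered actions, equally spaced costs, and contracts that use every action regularly, refining the effort grid does not make estimation arbitrarily hard. For a small cost range and usage fraction, the worst-case rate is $n^{-\beta_d}$ up to logarithms. With three or more outcomes, this is polynomially slower than the rate available under observed effort.

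Several questions remain. We have not determined the logarithmic factors or the risk for each individual $m$. Algorithm 1 searches a very large set, and we do not know whether a polynomial-time method attains its rate. Finally, our lower bound relies on contracts being spread over the whole box, so concentrated or adaptive experiments may do better.

---

# Electronic Companion

## EC.1. Proofs for Sections 2 and 3

In this section, $N$ is large and constants depend only on $d$, $X$, and $f$. The constant $b$ is fixed in the proof of Proposition 1(i), which uses none of the lemmas.

### EC.1.1. Geometry and Proof of Proposition 1

Let $\Lambda^0=\{(i/P,z(i)):i\in\mathbb Z\}$. This set is invariant under translation by $e_1$.

**Lemma EC.1.**

*(i) Distinct points of $\Lambda^0$ are at distance $\gtrsim1$. For each integer $s$, every point of $[s,s+1]\times Z$ is within $CL$ of a point of $\Lambda^0$ from layer $s$.*

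*(ii) On $[-P,N_1+P]\times Z$, the map $\Gamma$ and its first-order Taylor approximations are uniformly bi-Lipschitz, $\partial_t\Gamma_1\asymp1$, and the second derivatives of $\Gamma$ are $O(1/N_1)$.*

*(iii) Every $y\in\Omega$ is within $CL$ of some $\bar q_a$. The reference points of twins differ by $\theta e_1$ with $|\theta|\asymp1/P$. All other pairs are at distance $\gtrsim1$.*

*Proof.* (i) If the points of sites $i,i'$ are closer than a sufficiently small constant, then $|i-i'|\le P_2/4$ and $|\tau_j(i)-\tau_j(i')|\le2^{-k}/N_j$ for all $j$. The integer
$$2^{k-1}N\tau_k(i)=2^k\operatorname{dist}(i,N\mathbb Z)+\chi(i)$$
is then the same for both sites, so $\chi(i)=\chi(i')$.

Suppose $|i-i'|\le P_j/4$. Since $\chi$ agrees, $i/P_j$ and $i'/P_j$ lie in the same linear piece of $\Delta$. Hence
$$|i-i'|=P_j|\tau_j(i)-\tau_j(i')|/2\le P_{j+1}/4.$$
Induction gives $|i-i'|\le1/4$, so $i=i'$.

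For the covering claim, take $t_2,\dots,t_k\in[0,1]$. The site $i=sP+\sum_{j\ge2}\lfloor t_jN_j/2\rfloor P_{j+1}$ lies in layer $s$ and satisfies $|\tau_j(i)-t_j|\le3/N_j$. The margins of width $L$ in the definition of $z$ account for the remaining distance.

(ii) On this domain, $|z|^2\lesssim N_1$ and $\Gamma_1\asymp N_1$. Also $\partial_t\Gamma_1=hN_1/\Gamma_1$ and $\nabla_z\Gamma_1=-z/\Gamma_1$. Differentiating once more bounds the second derivatives. The bi-Lipschitz claims follow because $\Gamma$ preserves $z$.

(iii) We have $\Gamma_1(0,z)=N_1\sigma_0+O(1)$ and $\Gamma_1(N_1,z)=N_1\sigma_1+O(1)$. The lag $a-\iota_u(a)$ lies in $[0,P/2]$ and changes by at most $2$ between actions at most $P$ apart. Now apply (i) and (ii). ∎

We record three facts for later use.

*Regularity.* Let $\mathcal E$ be the event that
$$|\psi|\le L^2,\qquad |\nabla\psi|\le L/2,\qquad \|\nabla^2\psi\|_{\rm op}\le1/2$$
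throughout the $N_1$-neighborhood of $\Omega$. The derivatives of any fixed order of the Gaussian field $\ell L^{-2}\psi(L\,\cdot)$ have bounded variance. By Sobolev embedding, its $C^2$ norm on each unit cube has bounded mean. The Gaussian concentration (Borell–TIS) inequality and a union bound over $N^{O(1)}$ cubes give
$$\Pr(\mathcal E^c)\le Ce^{-\ell^2/C}. \tag{EC.1}$$

*Locality.* For every realization, $|\psi_a|\le L^2$ and $|q_a-\bar q_a|\lesssim L^2/N_1$. Put $R=C_1L$ for a large constant $C_1$. By (3) and Lemma EC.1(iii), the action chosen at $y\in\Omega$ has $q_a,\bar q_a\in B(y,R)$. The same holds at any $y$ within $L$ of a reference point. The choice at such a $y$ therefore depends only on the white noise in $B(y,R+L)$.

*Smooth scores.* Put $V_y(q)=\psi(q)-|q-y|^2/2$. On $\mathcal E$,
$$|F_a(y)-V_y(\bar q_a)|\lesssim L^3/N_1\quad\text{whenever }|\bar q_a-y|\le3R. \tag{EC.2}$$

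**Proof of Proposition 1.** (i) Between consecutive actions, $z_j$ changes by at most $3b(\bar x-\underline x)N/N_j$. Therefore
$$q_{a+1,1}^2-q_{a1}^2=2hN+O(b^2N)+O(L^2),$$
with constants independent of $b\le1$. Since $q_{a1}\le2\sigma_1N_1$, for small $b$ we obtain
$$N_1(q_{a+1,1}-q_{a1})\ge hN/(4\sigma_1).$$
The coordinates of $T^\top q$ are $N_1q_1$ and $N_1q_1/(2k)+bN_jq_j$ for $j\ge2$. The last term changes by $O(b^2N)$ between consecutive actions. Fix $b$ so small that every coordinate increases.

Finally, $|\delta T^\top q|\lesssim\gamma$ when $q=q_a$ or $q\in\Omega$. For small $\gamma_0\le 1$, each such $p^*+\delta T^\top q$ is the tail vector of a distribution whose masses are all at least $1/(2d)$.

(ii) We show that $\pi^{(u)}\in\Pi_m$ on $\mathcal E$. Fix $a$, and let $s_*\in(0,1]$ be a constant lower bound on the distance between reference points that are not twins. Consider
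$$y=\bar q_a-\nabla\psi(\bar q_a)+w,\qquad |w|\le s_*/8.$$
If $a$ has a twin, also require $w$ to have component at least $s_*/16$ in the direction away from it. These $y$ form a set of volume $\gtrsim1$. They lie in $T(X)$, because $|\nabla\psi|\le L/2$ and every $z(i)$ is at least $L-C$ from the boundary of $Z$.

On $\mathcal E$, the function $V_y$ is $1/2$-strongly concave, and $\nabla V_y(\bar q_a)=w$. Thus for $a'\ne a$,
$$V_y(\bar q_a)-V_y(\bar q_{a'})\ge\tfrac14|\bar q_{a'}-\bar q_a|^2-w\cdot(\bar q_{a'}-\bar q_a)\gtrsim1/P.$$
Since $1/P=N/N_1\gg L^3/N_1$, locality and (EC.2) show that the agent chooses $a$. As $\det T=b^{k-1}N_1P\le m$, action $a$ has probability $\gtrsim1/m$. This defines $\kappa_0$.

(iii) By (2), $p_{a2}-p_{a1}/(2k)$ equals a constant plus $\delta bN_2z_2(\iota_u(a))$, whatever $\psi$ is. For the actions in (1), the identity $\Delta(t-1/2)=1-\Delta(t)$ gives
$$|\tau_2(\iota_0(a))-\tau_2(\iota_1(a))|\ge|2\Delta(a/P)-1|-1/N.$$
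The right side has average $\gtrsim1$. The normalized distance between the matrices is therefore $\gtrsim\delta N_2^2\asymp\gamma/N_1$. ∎

### EC.1.2. Local Moments and Total Variation

For $y\in\Omega$, let $G(y)=q_a-y$, where $a$ is the action chosen at $y$. Put $\rho=4\sqrt k\,R\lceil\ell^2\rceil$, and write $\mathbb E_u$ for expectation under hypothesis $u$.

**Lemma EC.2.** *Let $y^*\in\Omega$, let $y^1,\dots,y^s\in\Omega\cap B(y^*,\rho)$, and let $|v_1|,\dots,|v_s|\le1$. Then*
$$\Big|\mathbb E_0\prod_{i=1}^sv_i\cdot G(y^i)-\mathbb E_1\prod_{i=1}^sv_i\cdot G(y^i)\Big|\le\zeta(y^*)(4R)^s.$$
*Here $\zeta(y^*)=\ell^C/P$ if $y_1^*$ is within $CP$ of an end, and $\zeta(y^*)=\ell^C/N_1$ otherwise. The constants do not depend on $s$.*

*Proof.* If $y^*_1$ is within $2\sqrt P$ of an end, only actions from the first or last $P$ layers can be chosen. The hypotheses agree on those actions, so the difference is zero. Assume otherwise. Then $B(y^*,4\rho)\subset\mathcal S$, so near $y^*$ the field $\psi$ coincides with a stationary one.

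*Step 1: A periodic approximation.* Let $\Gamma^*$ be the first-order Taylor approximation of $\Gamma$ at $(t^*,z^*)=\Gamma^{-1}(y^*)$, and let $\Lambda=\Gamma^*(\Lambda^0)$. By Lemma EC.1, the points of $\Lambda$ are at distance $\gtrsim1$ from each other, and every point of $\mathbb R\times Z$ is within $CL$ of $\Lambda$. Moreover, $\Lambda+h^*e_1=\Lambda$, where $h^*=\partial_t\Gamma_1(t^*,z^*)\asymp1$.

Set $\zeta'=\rho^2/P$ if $y_1^*$ is within $CP$ of an end, and $\zeta'=\rho^2/N_1$ otherwise. Consider the actions with $|a/P-t^*|\le C\rho$, a range of values of $a/P$ that lies inside $[0,N_1]$. Each layer has at most one repeated site. On this range, the scaled lag $(a-\iota_u(a))/P$ therefore equals a constant $t_u\in[0,1/2]$ up to $O(\rho/P)$. It equals $t_u$ exactly when $y_1^*$ is farther than $CP$ from both ends. Put $\theta_u=h^*t_u$ and
$$\hat q_a=\Gamma^*\big(\iota_u(a)/P+t_u,\ z(\iota_u(a))\big)\in\Lambda+\theta_ue_1.$$
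Every point of $(\Lambda+\theta_ue_1)\cap B(y^*,2\rho)$ is some $\hat q_a$. By Taylor's theorem, $|\hat q_a-\bar q_a|\lesssim\zeta'$ whenever either point is in $B(y^*,2\rho)$.

For real $\theta$, let $G_\theta(y)=q-y$, where $q$ maximizes $V_y$ over $(\Lambda+\theta e_1)\cap B(y,2R)$. Define
$$g(\theta)=\mathbb E\prod_{i=1}^sv_i\cdot G_\theta(y^i).$$
This function has period $h^*$ and does not depend on $u$. If $C_1$ is large enough, then on $\mathcal E$ the point of $\Lambda+\theta e_1$ nearest to $y$ has a higher value of $V_y$ than every point of $B(y,3R)\setminus B(y,R)$.

*Step 2: The approximation rarely changes the choice.* Fix $y=y^i$. On $\mathcal E$, (EC.2) gives $|F_a(y)-V_y(\hat q_a)|\lesssim L\zeta'$ whenever $\hat q_a\in B(y,2R)$. Hence $|G(y)-G_{\theta_u}(y)|\lesssim\zeta'$, unless two distinct points $q,q'$ of $(\Lambda+\theta_ue_1)\cap B(y,2R)$ have values of $V_y$ within $CL\zeta'$.

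To bound the probability of this event, note that
$$\|K(\cdot+w)-K\|_2\gtrsim\min\{1,|w|\}.$$
Indeed, $\lceil2/|w|\rceil$ successive shifts move $K$ off its own support, and the triangle inequality applies. Thus $\psi(q)-\psi(q')$ is Gaussian with standard deviation $\gtrsim L/\ell\ge1$. There are $O(L^{2k})$ pairs, so a near tie has probability $O(L^{2k+1}\zeta')$. The same argument shows that exact ties have probability zero.

Take a union bound over $i\le s$. Using (EC.1), $|G|,|G_\theta|\le2R$, and $s\le2^s$, we obtain
$$\Big|\mathbb E_u\prod_iv_i\cdot G(y^i)-g(\theta_u)\Big|\le\ell^C\zeta'(4R)^s. \tag{EC.3}$$

*Step 3: The function $g$ is almost analytic.* For real $|\theta|\le\ell^2$, let
$$\psi^\theta(q)=\psi(q+\theta e_1)-\theta(q_1-y_1^*).$$
Expanding the square shows that $V_y(q+\theta e_1)$ equals $\psi^\theta(q)-|q-y|^2/2$ plus a term independent of $q$. Both $B(y,2R)$ and $B(y+\theta e_1,2R)$ contain $B(y,R)$ and lie in $B(y,3R)$. By the last sentence of Step 1, almost surely on $\mathcal E$,
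$$G_\theta(y)[\psi]=G_0(y)[\psi^\theta]+\theta e_1,$$
where the brackets indicate the field used.

On $B(y^*,2\rho)$, stationarity gives $\psi^\theta$ the law of $\psi-\theta(q_1-y^*_1)$. Because $K$ is even, the latter field results from shifting $W$ by $-\theta\varphi$, where
$$\varphi(v)=\frac{\ell\,(v_1-y_1^*)}{L^{2+k/2}\int K}\,\mathbb I\{|v-y^*|\le3\rho\},\qquad \|\varphi\|_2\lesssim\frac{\ell^{k+3}}{L}=\ell^{-2}.$$
By the Cameron–Martin formula, the shifted noise has density $\exp(-\theta W(\varphi)-\theta^2\|\varphi\|_2^2/2)$ with respect to the original noise. Define
$$\tilde g(\theta)=\mathbb E\Big[e^{-\theta W(\varphi)-\theta^2\|\varphi\|_2^2/2}\prod_iv_i\cdot\big(G_0(y^i)+\theta e_1\big)\Big].$$
We have shown that
$$|g(\theta)-\tilde g(\theta)|\le2(3R)^s\Pr(\mathcal E^c)\quad\text{for real }|\theta|\le\ell^2. \tag{EC.4}$$
The function $\tilde g$ is entire. The modulus of its exponential factor has mean $\exp((\operatorname{Im}\theta)^2\|\varphi\|_2^2/2)$. Therefore $|\tilde g|\lesssim(3R)^s$ on the complex disc $|\theta|\le\ell^2$.

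*Step 4: The function $g$ is almost constant.* Let $\bar\ell=\lceil\ell\rceil$, and interpolate $\tilde g$ by a polynomial of degree $\bar\ell$ at $0,h^*,\dots,\bar\ell h^*$. By Cauchy's estimate and the Lagrange remainder formula, the error on $[0,h^*]$ is at most
$$C(3R)^s(2\bar\ell h^*/\ell^2)^{\bar\ell+1}.$$
On this interval, the $j$th Lagrange basis polynomial has modulus at most $\binom{\bar\ell}{j}$. At every node, $g$ equals $g(0)$. Thus (EC.1) and (EC.4) give, for $\theta\in[0,h^*]$,
$$|g(\theta)-g(0)|\lesssim(3R)^s\big[(C/\ell)^{\ell}+2^{\bar\ell}e^{-\ell^2/C}\big]\le(3R)^s/N_1.$$
Combining this with (EC.3) for $u=0,1$ proves the lemma. ∎

The next lemma turns local moment comparisons into a bound for the whole sample. Its setting is as follows. Observations are divided among $M$ *blocks*, with at most $\nu\ge1$ in each. The blocks are the vertices of a graph of maximum degree at most $3^k$. Let $Q=\bigotimes_iQ_i$ be a product of distributions on $J$.

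Under hypothesis $u$, we first draw random functions $\phi_i:J\to[-\lambda,\lambda]$, each with $Q_i$-mean zero. We then draw the outcomes $\xi^i\sim(1+\phi_i)Q_i$ independently. Let $\mathbb P_u$ be the law of the outcomes, and write $\phi_H=\prod_{i\in H}\phi_i(\xi^i)$.

**Lemma EC.3.** *Suppose that:*

*(i) Under each hypothesis, the functions belonging to two disjoint, nonadjacent sets of blocks are independent.*

*(ii) If $S$ is a connected set of at most $s_0$ blocks, $B\in S$, and $H$ is a set of observations in $S$, then $|\mathbb E_0\phi_H-\mathbb E_1\phi_H|\le\zeta_B\lambda^{|H|}$ for every fixed outcome vector.*

*Put $\omega=\lambda\sqrt\nu$. There is a constant $C=C(k)$ such that, if $\omega\le1/C$,*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\omega\Big(\sum_B\zeta_B^2\Big)^{1/2}+CM\big(2^{-s_0}+e^{-1/(C\omega^2)}\big).$$

*Proof.* All norms are taken under $Q$. Let $\eta=1/(64e\,3^k)$ and $g_B=\prod_{i\in B}(1+\phi_i)-1$.

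*Step 1: Truncation.* Fix the functions $\phi_i$. Then $\|g_B\|_2^2\le e^{\omega^2}-1$, $\|g_B\|_4\le C$, and
$$\log(1+g_B)=\sum_{i\in B}\phi_i+O(\omega^2).$$
Hoeffding's inequality gives $Q(|g_B|>\eta/4)\le2e^{-1/(C\omega^2)}$. Let $\tilde g_B$ be $g_B\mathbb I\{|g_B|\le\eta/4\}$ minus its $Q$-mean. Then $|\tilde g_B|\le\eta/2$, and Hölder's inequality gives
$$\|\tilde g_B-g_B\|_2\le\vartheta:=Ce^{-1/(C\omega^2)}.$$
Replacing every $g_B$ by $\tilde g_B$ changes each $\mathbb P_u$ by at most $M\vartheta$ in total variation.

*Step 2: Erasure.* Write
$$1+\tilde g_B=(1-\eta)+\eta(1+\tilde g_B/\eta).$$
We may therefore retain each block independently with probability $\eta$, draw retained blocks from the density $1+\tilde g_B/\eta$, and draw the others from $Q$. Given the retained set, condition (i) makes its connected components independent. A component $S$ has density
$$\tilde D_{u,S}=\mathbb E_u\prod_{B\in S}(1+\tilde g_B/\eta)\ge2^{-|S|}.$$
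Squared Hellinger distance, $\mathsf H^2(D,D')=\|\sqrt D-\sqrt{D'}\|_2^2$, is jointly convex and subadditive over products. The truncated laws thus satisfy
$$\mathrm{TV}^2\le\mathsf H^2\le\sum_{S\text{ connected}}\eta^{|S|}\min\big\{2,\ 2^{|S|}\|\tilde D_{0,S}-\tilde D_{1,S}\|_2^2\big\}. \tag{EC.5}$$

*Step 3: Summation.* Let $|S|=s\le s_0$, and define $D_{u,S}$ with $g_B$ in place of $\tilde g_B$. Then $D_{u,S}=\sum_H\eta^{-b(H)}\mathbb E_u\phi_H$, where $b(H)\le|H|$ counts the blocks that $H$ meets. Terms with different $H$ are orthogonal. For $B\in S$ and $\omega\le\eta$, condition (ii) gives
$$\|D_{0,S}-D_{1,S}\|_2^2\le\zeta_B^2\sum_{H\ne\emptyset}(\lambda/\eta)^{2|H|}\le\zeta_B^2\big(e^{s\omega^2/\eta^2}-1\big)\le\zeta_B^2\omega^2\eta^{-2}e^s.$$
The factors $1+g_B/\eta$ and $1+\tilde g_B/\eta$ have $L^2$ norm at most $2$, and distinct blocks are independent under $Q$. Telescoping gives $\|\tilde D_{u,S}-D_{u,S}\|_2\le s2^s\vartheta/\eta$. Hence
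$$\|\tilde D_{0,S}-\tilde D_{1,S}\|_2\le4^s(\zeta_B\omega+\vartheta)/\eta.$$
In a graph of maximum degree at most $3^k$, at most $(e3^k)^s$ connected sets of size $s$ contain a given vertex. The sum in (EC.5) is therefore at most
$$\eta^{-2}\sum_B(\zeta_B\omega+\vartheta)^2\sum_{s\ge1}2^{-s}+2M\sum_{s>s_0}64^{-s}.$$
Taking square roots and adding the truncation error completes the proof. ∎

### EC.1.3. Proofs of Proposition 2 and Theorem 1

**Proof of Proposition 2.** The contracts have the same law under both hypotheses, so we condition on them. For large $n$, we have $\ell\asymp\log n$ and $m\asymp N^{2^{d-1}-1}=o(\sqrt n)$.

*Step 1: Contracts outside $\Omega$.* Suppose $\sigma(x)<\sigma_0$. Raising $x_1$ gives a contract $x'\in X$ with $\sigma(x')=\sigma_0$. Monotonicity and locality imply $a(x)\le a(x')\le CLP$. All actions in this range have $\psi_a=0$ and $\iota_0(a)=\iota_1(a)$. The outcome distribution at $x$ is therefore nonrandom and the same under both hypotheses. The case $\sigma(x)>\sigma_1$ is symmetric, so these observations can be discarded.

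*Step 2: Contracts inside $\Omega$.* Take as blocks the cubes of a grid of side $4R$ that meet $\Omega$, joining two cubes if they touch. Locality gives condition (i) of Lemma EC.3. There are $M\lesssim m$ blocks, each with probability $\lesssim L^k/m$. By Chernoff's bound, with probability $1-o(1)$ each contains at most $\nu=CnL^k/m$ of the points $y^i=Tx^i$.

Let $Q_i$ have tail vector $p^*+\delta T^\top y^i$. Its masses are at least $1/(2d)$, and the actual tail vector differs from it by $\delta T^\top G(y^i)$. Thus $\phi_i(j)=v_{ij}\cdot G(y^i)$ for nonrandom vectors with $|v_{ij}|\lesssim1/N_1$. Lemma EC.2 gives condition (ii) with
$$\lambda=CL/N_1,\qquad s_0=\lceil\ell^2\rceil,\qquad \zeta_B=\zeta(y^*)\text{ for any }y^*\in B\cap\Omega.$$
Only $O(P\cdot N_2\cdots N_k)=O(P^2)$ blocks are within $CP$ of an end. Therefore
$$\sum_B\zeta_B^2\lesssim\ell^C\Big(\frac{P^2}{P^2}+\frac{m}{N_1^2}\Big)\lesssim\ell^C,\qquad \omega^2\lesssim\frac{nL^{k+2}}{N^{2^d-1}}\le\frac{L^{k+2}}{(\log n)^{C_0}}.$$
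Choose $C_0$ so that $\omega^2\ell^C\to0$ and $\omega\le1/\ell$ for large $n$. Since $M\le e^{C\ell}$, every term in Lemma EC.3 tends to zero. ∎

**Proof of Theorem 1.** Let $d\ge3$, choose $N$ as in Proposition 2, and let $2\varepsilon\asymp\gamma/N_1$ be the separation in Proposition 1(iii). Given an estimator, guess $u=1$ exactly when it is at normalized distance less than $\varepsilon$ from some realization of $\pi^{(1)}$. A wrong guess implies estimation error at least $\varepsilon$.

By Proposition 2, the two error probabilities sum to at least $1-o(1)$. Proposition 1(ii) then gives $\mathcal R_n(m)\ge(1/2-o(1))\varepsilon$. The result follows because
$$N_1=N^{2^{d-2}}\lesssim\big(n(\log n)^{C_0}\big)^{\beta_d}.$$

For $d=2$, put $q_i=\sqrt{\underline x^2+(\bar x^2-\underline x^2)i/m}$ for $0\le i\le m$, and let $\delta=2\gamma/(\bar x^2-\underline x^2)$. Under hypothesis $u$, take $p_a=1/2+\delta q_{a+u}$, which is at most $3/4$ for small $\gamma$. Since $c_a=\delta(q_{a+u}^2-q_u^2)/2$, the agent picks the available $q_i$ nearest to $x$.

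The gaps between the $q_i$ are $\asymp1/m$. Both models therefore lie in $\Pi_m$ for small $\kappa$, and their normalized distance is $\asymp\gamma/m$. Their success probabilities agree on $[q_1,q_{m-1}]$ and differ by $O(1/m)$ elsewhere, so the Kullback–Leibler divergence of the samples is $O(n/m^3)$. With $m=\lceil Cn^{1/3}\rceil$, Pinsker's inequality gives $\mathrm{TV}\le1/2$. The same testing argument gives $\mathcal R_n(m)\gtrsim\gamma n^{-1/3}$. ∎

## EC.2. Proofs for Section 4

Constants may now also depend on $\gamma$ and $\kappa$. Put $\alpha=1-2^{-k}$, so that $2\beta_d=1/(1+\alpha)$.

### EC.2.1. Supporting Lemmas

**Lemma EC.4.** *Under Assumption 2(i), for every $\varepsilon\in(0,1]$ there is a set of $O(\varepsilon^{-\alpha})$ actions whose best utility is at least $U-\varepsilon$ throughout $X$.*

*Proof.* Write $u_a(x)=p_a\cdot x-c_a$. Call $a\in S\subseteq A$ *$\varepsilon$-essential in $S$* if some $x_a\in X$ satisfies $u_a(x_a)\ge u_{a'}(x_a)+\varepsilon$ for all other $a'\in S$.

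*Step 1: If all members of $S$ are $\varepsilon$-essential, then $|S|\le C_2\varepsilon^{-\alpha}$ for a constant $C_2\ge1$.* Assume $|S|\ge2$, and consider the convex function $\Phi=\max_{a\ne a'\in S}(u_a+u_{a'})/2$. The set $X_a=\{x\in X:\Phi(x)<u_a(x)\}$ is where $a$ is uniquely best in $S$. These sets are convex, disjoint, and have nonempty interior. By convexity, $\Phi-u_a\le-\varepsilon/4$ on $X_a'=(x_a+X_a)/2$.

By John's theorem, $\overline{X_a}$ contains an ellipsoid and lies in its dilation by $k$. Let $l_1\le\dots\le l_k$ be the semiaxes. Define the *type* of $a$ as the largest $j$ with $l_j\le\varepsilon^{2^{-j}}$, or $0$ if there is none.

Fix a type $j$ and put $t=\varepsilon^{1-2^{-j}}$. For $a$ of this type, let $B_a$ be the ball of radius $1/(10k)$ about zero in the span of the $j$ shortest axes. Define
$$Z_a=p_a/t+X_a'+B_a.$$
Projecting along that span and applying Fubini's theorem gives
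$$\operatorname{vol}(Z_a)\gtrsim\prod_{i>j}l_i\ge\varepsilon^{2^{-j}-2^{-k}}.$$

The sets $Z_a$ of type $j$ are disjoint. To see this, let $z=p_a/t+x_0+w$ with $x_0\in X_a'$ and $w\in B_a$. It suffices to show that the unique minimizer of $\Phi(x)+t|x-z|^2/2$ over $X$ lies in $X_a$. Up to a constant, this objective is
$$\Phi(x)-u_a(x)+\tfrac t2|x-x_0|^2-t\,w\cdot(x-x_0).$$
It is at most $-\varepsilon/4$ at $x_0$. On $\overline{X_a}$, the last term has modulus at most $t\cdot2kl_j/(10k)\le\varepsilon/5$, and it vanishes if $j=0$. If the minimizer were outside $X_a$, its segment to $x_0$ would contain a point of $\overline{X_a}$ with $\Phi=u_a$. The objective there would be at least $-\varepsilon/5$, contradicting convexity.

By Assumption 2(i), the points $p_a/t$ lie on a path of length at most $k/t$. Each $Z_a$ lies within constant distance of this path, so their total volume is $O(1/t)$. The number of actions of type $j$ is thus
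$$O\big(\varepsilon^{2^{-j}-1}\varepsilon^{2^{-k}-2^{-j}}\big)=O(\varepsilon^{-\alpha}).$$
Summing over the $k+1$ types proves the claim.

*Step 2: Deleting actions.* Let $|S|=s\ge2C_2$, and put $\varepsilon_s=(2C_2/s)^{1/\alpha}$. By Step 1, at most $s/2$ members of $S$ are $\varepsilon_s$-essential. For any other $a$, the convex sets $\{x\in X:u_a-u_{a'}\ge\varepsilon_s\}$, $a'\in S\setminus\{a\}$, have empty intersection. By Helly's theorem, some $k+1$ or fewer already have empty intersection. Call the corresponding actions the *witnesses* of $a$.

Join each inessential action to its witnesses. Every subgraph has average degree at most $2k+2$, so the graph can be colored with $2k+3$ colors. We can therefore delete at least $s/(4k+6)$ inessential actions while keeping all their witnesses. This lowers the best utility by at most $\varepsilon_s$.

Start from $A$, and repeat while more than $C\varepsilon^{-\alpha}$ actions remain. The sizes decrease geometrically, so for large $C$ the losses sum to at most $\varepsilon$. ∎

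**Lemma EC.5.** *For $\varepsilon\in(0,1]$, there is a set $\mathcal N_\varepsilon\subset\Pi_m$ with $\log|\mathcal N_\varepsilon|\lesssim\varepsilon^{-\alpha}\log(2/\varepsilon)$ such that every $\pi\in\Pi_m$ has some $\pi'\in\mathcal N_\varepsilon$ with $\|\nabla U-\nabla U'\|_{L^2(f)}^2\lesssim\varepsilon$.*

*Proof.* Apply Lemma EC.4, and round the coefficients of the retained actions to multiples of $\varepsilon$. The number of possible results obeys the stated bound. Choose one member of $\Pi_m$ for each result that occurs. Then each $U$ is within $C\varepsilon$ of some $U'$, uniformly on $X$.

On a segment parallel to axis $j$, both $\partial_jU$ and $\partial_jU'$ are monotone with values in $[0,1]$. Integration by parts gives
$$\int(\partial_jU-\partial_jU')^2\,dx_j\le4\sup_X|U-U'|.$$
Integrate over the other coordinates and sum over $j$. ∎

**Lemma EC.6.** *Under Assumptions 1 and 2, there is an estimator with $\mathbb E|\hat\mu-\mu|\lesssim n^{-1/3}(\log n)^{k-1}$.*

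*Proof.* Let $s=\lceil\frac13\log_2n\rceil$. Consider the boxes
$$E=\prod_{j\le k}\big[\underline x,\ \underline x+(\bar x-\underline x)2^{-s_j}\big],$$
where the $s_j$ are nonnegative integers summing to $s$. There are at most $(s+1)^{k-1}$ boxes, each of probability $\asymp2^{-s}$. Since $c_{a(x)}=x\cdot\nabla U-U$ almost everywhere,
$$\mu_E:=\mu+\mathbb E[c_{a(x)}\mid E]=\mathbb E[x\cdot\nabla U\mid E]-\mathbb E[U-\mathbb EU\mid E].$$

*Step 1: Estimating $\mu_E$.* The right side is a linear functional of $\nabla U$. By the Cauchy–Schwarz and Poincaré inequalities, its modulus is $\lesssim2^{s/2}\|\nabla U\|_{L^2(f)}$ for every $U\in H^1(X)$. The Riesz theorem gives a vector field $w_E$, independent of $U$, with
$$\mu_E=\mathbb E[w_E\cdot\nabla U],\qquad \|w_E\|^2_{L^2(f)}\lesssim2^s.$$
Thus $\hat\mu_E=\frac1n\sum_iw_E(x^i)\cdot Y^i$ is unbiased with variance $\lesssim2^s/n$. Setting $\hat\mu=\min_E\hat\mu_E$, we obtain
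$$\mathbb E|\hat\mu-\min_E\mu_E|\lesssim\sqrt{s^{k-1}2^s/n}.$$

*Step 2: Bounding the bias.* Let $a^*$ be the smallest action chosen at the top corner of any box. Monotonicity gives $0\le\min_E\mu_E-\mu\le c_{a^*}$.

Put $t_j=(x_j-\underline x)/(\bar x-\underline x)$. If $\prod_jt_j\ge2^{k-s}$, then $\sum_j\lceil\log_2(1/t_j)\rceil\le s$. In that case $x$ dominates a top corner, so $a(x)\ge a^*$. Assumption 2(ii) now gives
$$\kappa a^*/m\le\Pr(a(x)<a^*)\le\Pr\Big(\prod_jt_j<2^{k-s}\Big)\lesssim s^{k-1}2^{-s}.$$
Hence $c_{a^*}\lesssim s^{k-1}2^{-s}$. Combining the two steps proves the lemma. ∎

### EC.2.2. Proofs of Theorem 2, Proposition 3, and Corollary 1

Under Assumption 2, each action is optimal at some $x\in X$. Comparing it with the next action gives
$$\|p_{a+1}-p_a\|_1\le(c_{a+1}-c_a)/\underline x. \tag{EC.6}$$

**Proof of Theorem 2.** *Step 1: The fit.* For a fixed candidate in $\mathcal N_\varepsilon$, the variable $|Y-\nabla U'|^2-|Y-\nabla U|^2$ is bounded. It has mean $D=\|\nabla U'-\nabla U\|^2_{L^2(f)}$ and variance at most $4kD$. By Bernstein's inequality, with probability at least $1-2/n$, its sample mean is within $D/2+C\log(n|\mathcal N_\varepsilon|)/n$ of $D$ for all candidates at once. Lemma EC.5 then gives, for the selected model,
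$$\mathbb E\|\nabla U'-\nabla U\|^2_{L^2(f)}\lesssim\varepsilon+\frac{\varepsilon^{-\alpha}\log n}{n}\lesssim\Big(\frac{\log n}{n}\Big)^{2\beta_d}. \tag{EC.7}$$

*Step 2: The relabeling.* This step applies to any $\pi'\in\Pi_m$. Let $a$ and $a'$ be the actions chosen at $x$ under $\pi$ and $\pi'$. By (EC.6), the interpolation $\pi'(\cdot)$ is Lipschitz, so
$$\|\hat\pi_a-\pi_a\|_1\lesssim|p'_{a'}-p_a|+|c_a+\hat\mu-\mu'-c_{a'}|.$$
The definitions of $U$ and $U'$ give
$$c_a+\hat\mu-\mu'-c_{a'}=(p_a-p'_{a'})\cdot x-\big[(U-U')(x)-(\mu-\mu')\big]+(\hat\mu-\mu).$$
Average over $x\sim f$. Apply the $L^1$ Poincaré inequality to the bracketed term, and Assumption 2(ii) to the average of $\|\hat\pi_a-\pi_a\|_1$. This yields
$$\frac1m\|\hat\pi-\pi\|_1\lesssim\|\nabla U'-\nabla U\|_{L^1(f)}+|\hat\mu-\mu|. \tag{EC.8}$$
The theorem follows from (EC.7) and Lemma EC.6, because $\beta_2=1/3$ and $\beta_d<1/3$ for $d\ge3$. ∎

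**Proof of Proposition 3.** Split $A$ into $s=\min\{m,\lceil n^{1/3}\rceil\}$ intervals whose sizes differ by at most one. Estimate each row by the empirical outcome distribution of its interval, using any distribution if the interval has no observations. Each interval has probability at least $\kappa/(2s)$, so the expected sampling error is $O(\sqrt{s/n})$. By (EC.6), the bias is $O(1/s)$, and it is zero if $s=m$. ∎

**Proof of Corollary 1.** The upper bound follows from (EC.7). Conversely, suppose a predictor has risk at most $\eta$ on $\Pi_m$. Choose $\pi'\in\mathcal N_{1/n}$ whose predictions are closest to it in $L^1(f)$. The triangle inequality gives
$$\mathbb E\|\nabla U'-\nabla U\|_{L^1(f)}\lesssim\eta+n^{-1/2}.$$
By (EC.8) and Lemma EC.6,
$$\mathcal R_n(m)\lesssim\eta+n^{-1/3}(\log n)^{k-1}.$$
Since $\beta_d<1/3$, Theorem 1 gives the lower bound on $\eta$. ∎
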